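\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage{algpseudocode,algorithm}

\renewcommand{\theenumi}{(\alph{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\range}{\mathcal{R}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\until}[1]{\{1,\dots,#1\}}
\newcommand{\rows}{\operatorname{rows}}
\newcommand{\rown}{\operatorname{\sharp rows}}
\newcommand{\coln}{\operatorname{\sharp cols}}
\newcommand{\basis}{\operatorname{basis}}
\newcommand{\dist}{\operatorname{dist}}
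\newcommand{\ssd}{\operatorname{SSD}}
\newcommand{\cssd}{C_{\mathrm{SSD}}}
\newcommand{\flag}{\mathrm{flag}}
\newcommand{\setdef}[2]{\{#1 \mid #2\}}

\title{\LARGE \bf A Short Proof of the Equivalence of Parallel and
  Centralized Symmetric Subspace Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give a short, self-contained proof of the main result of Haseli
  and Cort\'es on Parallel Symmetric Subspace Decomposition (P-SSD),
  an algorithm that searches for Koopman-invariant subspaces using
  data spread over a network. The result states that, in exact
  arithmetic and when the processors share full-rank signature
  snapshots, every globally reachable processor recovers the subspace
  computed by the centralized algorithm. We keep the original
  hypotheses and iteration bounds, and also cover termination over
  strongly connected digraphs and consensus over repeatedly jointly
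  strongly connected ones. The signature snapshots define one linear
  system common to all processors, and the data of each processor
  define an output of that system. We show that every P-SSD iterate is
  an intersection of the resulting unobservable subspaces. The
  convergence statements then reduce to reachability in the
  communication graph.
\end{abstract}

\section{Introduction}

The Koopman operator turns a nonlinear dynamics into a linear map on
functions of the state. On a finite-dimensional invariant subspace,
this map is a matrix whose powers predict the functions exactly. It is
therefore of interest to extract such subspaces from data and, when
the data set is large, to divide the work among several processors.
Subspaces that look invariant to separate processors need not look
invariant once their data are pooled, so the correctness of a parallel
method requires an argument. This paper gives a short one.

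\textit{Literature Review:} The operator goes back to~\cite{Koopman}.
Extended Dynamic Mode Decomposition (EDMD)~\cite{EDMD} approximates it
by least squares on the span of a dictionary. The Symmetric Subspace
Decomposition (SSD) algorithm of Haseli and Cort\'es~\cite{SSD} prunes
the dictionary to the largest subspace that is invariant according to
the data. Later works allow approximate
invariance~\cite{TSSD,ShahCortes} or use the intermediate subspaces of
the pruning to filter the spectrum~\cite{CMT}. The parallel algorithm
P-SSD was introduced in~\cite{ACC,PSSD}. The main result
of~\cite{PSSD} is its equivalence with SSD, stated in Theorems~5.2
and~5.3 for constant networks and in Theorem~6.1 for time-varying
ones. We are not aware of a later proof of these theorems.

Several of our ingredients are known. Restricting a linear relation to
the signature snapshots in order to make it unique is the key idea
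of~\cite{PSSD}, where it is applied to the reduced dictionaries that
arise during the execution. EDMD backward in time is used
in~\cite[Section~IV]{SSD}. The loop of SSD is a subspace iteration of
the type introduced by Wong for matrix
pencils~\cite{Wong,BergerTrenn}, and the fixed-point argument that
ends our proof of Lemma~\ref{l:ssd} is the usual one for such
iterations, see also~\cite[Proposition~3]{CMT}. Unobservable subspaces
are classical~\cite{Wonham}, and their intersection over a group of
agents underlies joint observability in distributed
estimation~\cite{WangMorse}. Finally, spreading an intersection
through a network is an instance of flooding~\cite{Lynch};
see~\cite{Riess} for lattice-valued versions.

\textit{Statement of Contributions:} We prove Theorems~5.2, 5.3,
and~6.1 of~\cite{PSSD} under the standing hypotheses of that paper
(Assumption~\ref{a:data} below). Our departure from the original
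argument is to fit a single backward EDMD matrix to the signature
snapshots on the \emph{whole} dictionary, even though this fit is in
general not exact. On the invariant subspaces of this matrix, running
SSD on an agent's data is the same as intersecting with a fixed
subspace (Lemma~\ref{l:ssd}). One induction then gives a formula for
all the iterates over any sequence of digraphs
(Theorem~\ref{t:formula}), from which we read off the three theorems.

The original proof imports the symmetry and maximality of the SSD
output from~\cite{SSD}. It then treats separately the existence of an
equilibrium, the rank and symmetry of the iterates, their
monotonicity, their inclusion of the SSD subspace, and the transfer of
symmetry along paths~\cite[Results 4.2, 4.5, 4.7, 4.8, 5.1]{PSSD}.
Finally, it reconciles the agents' local Koopman matrices, once for
constant and once for time-varying networks. The lemma and the
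induction replace all these steps. They use only elementary linear
algebra, and no property of SSD is taken from the
literature.\footnote{For a matrix $A$, the symbols $\range(A)$,
  $A^\dagger$, $\rows(A)$, $\rown(A)$, and $\coln(A)$ stand for its
  range, pseudo-inverse, set of rows, and numbers of rows and columns.
  A \emph{basis matrix} of a subspace $\Vc$ is a matrix whose columns
  form a basis of $\Vc$, and $\basis(\Vc)$ is any such matrix. The
  basis matrix of $\{0\}$ has no columns; as in~\cite{PSSD}, it is
  written $0$, so $\coln(0)=0$. A subspace $\Vc$ is $L$-invariant if
  $L\Vc\subseteq\Vc$. Results of~\cite{SSD,PSSD} are numbered as in
  the arXiv versions.}

\section{Preliminaries}

We collect the notions needed to state the results.

\subsubsection*{Koopman Operator}
Let $x^+=T(x)$ be a dynamics on $\Mc\subseteq\real^n$. Its Koopman
operator sends a function $f:\Mc\to\mathbb{C}$ to $f\circ T$. A linear
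space of functions is \emph{Koopman invariant} if this operator maps
it into itself.

\subsubsection*{Graph Theory}
Let $G_k=(\until{M},\Ec_k)$, $k\geq1$, be digraphs. We write
\begin{align*}
  \Nc_k(i)=\{i\}\cup\setdef{p}{(p,i)\in\Ec_k}
\end{align*}
for node $i$ together with its in-neighbors at time $k$. The nodes
\emph{reached from $j$ by time $k$} form the increasing sets
\begin{align}\label{eq:flood}
  F_1(j)=\{j\},\quad
  F_k(j)=\setdef{i}{\Nc_k(i)\cap F_{k-1}(j)\neq\emptyset}.
\end{align}
If the digraph is constant, then $i\in F_k(j)$ exactly when
$\dist(j,i)\leq k-1$, where $\dist(j,i)$ is the least number of edges
in a directed path from $j$ to $i$. Node $i$ is \emph{globally
  reachable} if $\dist(j,i)<\infty$ for all $j$. When this holds for
every $i$, the digraph is \emph{strongly connected}, and the largest
distance is its \emph{diameter}.

The \emph{composition} of a finite list of digraphs has the edge
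$(j,i)$ if one can walk from $j$ to $i$ by taking one edge of each
digraph in turn. The sequence $\{G_k\}$ is \emph{repeatedly jointly
  strongly connected}, with integer parameters $\tau,h\geq1$, if for
each $m\geq0$ the composition over the window
$\tau+mh\leq k<\tau+(m+1)h$ is strongly connected.

\section{Problem Setup}

We are given a dictionary $D:\Mc\to\real^{1\times N_d}$ and finitely
many snapshots $(x,T(x))$. Stacking the rows $[D(x),D(T(x))]$ gives
the matrix $[A_0,B_0]$, whose blocks are denoted $D(X)$ and $D(Y)$
in~\cite{PSSD}. Agent $i\in\until{M}$ holds a matrix $[A_i,B_i]$ made
of some of these rows, and the agents communicate over $G_k$ at
iteration $k$. The hypotheses of~\cite[Section~III]{PSSD}, in force
throughout, are as follows.

\begin{assumption}[Coverage and Signature Snapshots]\label{a:data}
  The local data satisfy:
  \begin{enumerate}
  \item $\bigcup_{i=1}^M\rows([A_i,B_i])=\rows([A_0,B_0])$;
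  \item there are \emph{signature matrices} $A_s$ and $B_s$, each of
    full column rank $N_d$, such that
    $\rows([A_s,B_s])\subseteq\rows([A_i,B_i])$ for every $i$.
  \end{enumerate}
\end{assumption}

In particular, $A_i$ and $B_i$ have full column rank for
$0\leq i\leq M$. As in the theorems of~\cite{PSSD}, arithmetic is
exact.

\emph{Problem Statement:} Let $\cssd=\ssd(A_0,B_0)$ be the output of
the centralized algorithm. We want to show that the agents obtain the
\emph{SSD subspace} $\range(\cssd)$ when the network is suitably
connected, and to bound the number of iterations this takes.

\section{Parallel Symmetric Subspace Decomposition in Closed Form}

Algorithms~\ref{algo:ssd} and~\ref{algo:pssd} restate SSD and P-SSD in
our notation. We first determine the effect of one call to SSD, and
then solve the P-SSD recursion.

\begin{algorithm}[htb]
  \caption{$\ssd(A,B)$, from~\cite{SSD}}\label{algo:ssd}
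  \begin{algorithmic}[1]
    \State $C\gets I_{\coln(A)}$
    \Loop
    \State \textbf{if} $\ker[AC,BC]=\{0\}$ \textbf{then return} $0$
    \State $\begin{bmatrix}Z^A\\Z^B\end{bmatrix}\gets
    \basis(\ker[AC,BC])$ \Comment{Blocks of equal size}
    \State \textbf{if} $\rown(Z^A)\leq\coln(Z^A)$
    \textbf{then return} $C$
    \State $C\gets CZ^A$
    \EndLoop
  \end{algorithmic}
\end{algorithm}

\begin{algorithm}[htb]
  \caption{P-SSD at agent $i$, from~\cite{PSSD}}\label{algo:pssd}
  \begin{algorithmic}[1]
    \State $C_0^i\gets I_{N_d}$, $\flag_0^i\gets0$
    \For{$k=1,2,\dots$}
    \State $D_k^i\gets\basis\big(\bigcap_{p\in\Nc_k(i)}
    \range(C_{k-1}^p)\big)$
    \State $E_k^i\gets\ssd(A_iD_k^i,B_iD_k^i)$ \label{al:ssd}
    \If{$\coln(D_k^iE_k^i)<\coln(C_{k-1}^i)$} \label{al:if}
    \State $C_k^i\gets D_k^iE_k^i$, $\flag_k^i\gets0$
    \Else
    \State $C_k^i\gets C_{k-1}^i$, $\flag_k^i\gets1$
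    \EndIf
    \EndFor
  \end{algorithmic}
\end{algorithm}

\subsection{SSD Computes an Unobservable Subspace}

Define the backward EDMD matrix of the signature snapshots and its
residuals,
\begin{align*}
  L=B_s^\dagger A_s,\qquad R_i=A_i-B_iL,\quad 0\leq i\leq M.
\end{align*}
These matrices serve only the analysis, and the agents need not know
them. For all vectors $v$ and $w$,
\begin{align}\label{eq:key}
  A_iv=B_iw \iff w=Lv \text{ and } R_iv=0.
\end{align}
Indeed, the signature rows of $A_iv=B_iw$ read $A_sv=B_sw$, which
forces $w=Lv$ because $B_s^\dagger B_s=I$. For this $w$, the equation
$A_iv=B_iw$ is the same as $R_iv=0$.

The unobservable subspace of the system $v^+=Lv$ with output $R_iv$ is
\begin{align*}
  \Oc_i=\setdef{v\in\real^{N_d}}{R_iL^tv=0
    \text{ for } t=0,1,2,\dots}.
\end{align*}
By its definition, $\Oc_i$ is the largest $L$-invariant subspace of
$\ker R_i$. A data row $[a,b]$ produces the residual row $a-bL$
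regardless of which agent holds it. Hence
$\rows(R_0)=\bigcup_{j=1}^M\rows(R_j)$, and so
\begin{align}\label{eq:global}
  \Oc_0=\Oc_1\cap\dots\cap\Oc_M.
\end{align}

\begin{lemma}[SSD Acts as an Intersection]\label{l:ssd}
  Under Assumption~\ref{a:data}, let $0\leq i\leq M$ and let $Q$ be a
  basis matrix of an $L$-invariant subspace $\Uc$. Then
  $\ssd(A_iQ,B_iQ)$ halts, and its output $E$ makes $QE$ a basis
  matrix of $\Uc\cap\Oc_i$. In particular, $\range(\cssd)=\Oc_0$.
\end{lemma}
\begin{IEEEproof}
  For a subspace $\Vc$, put
  \begin{align*}
    \Vc'&=\setdef{v\in\Vc}{A_iv\in B_i\Vc}\\
    &=\setdef{v\in\Vc}{Lv\in\Vc,\ R_iv=0},
  \end{align*}
  where the second equality is~\eqref{eq:key}. Consider a pass through
  the loop that starts with $P=QC$ a basis matrix of $\Vc$; initially
  $\Vc=\Uc$. The map $(a,b)\mapsto Pa$ sends $\ker[A_iP,B_iP]$ onto
  $\Vc'$, and it is injective on this kernel because $P$ and $B_iP$
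  have full column rank. Thus the pass returns $0$ if $\Vc'=\{0\}$.
  Otherwise $PZ^A$ is a basis matrix of $\Vc'$, and $Z^A$ has size
  $\dim\Vc\times\dim\Vc'$. The pass then returns $C$ if $\Vc'=\Vc$,
  and replaces $\Vc$ by the smaller space $\Vc'$ if not.

  The loop therefore halts, with $QE$ a basis matrix of some
  $\Wc\subseteq\Uc$ satisfying $\Wc'=\Wc$. This equality says that
  $\Wc$ is an $L$-invariant subspace of $\ker R_i$, so
  $\Wc\subseteq\Uc\cap\Oc_i$. Conversely, $\Uc\cap\Oc_i$ is itself an
  $L$-invariant subspace of $\ker R_i$, so it lies in $\Vc'$ whenever
  it lies in $\Vc$. It thus survives every pass and lies in $\Wc$.
  The last claim is the case $i=0$, $Q=I_{N_d}$.
\end{IEEEproof}

\subsection{A Formula for the Agents' Iterates}

Write $\Vc_k^i=\range(C_k^i)$. The lemma identifies these subspaces
without any connectivity assumption.

\begin{theorem}[Closed Form of the Iterates]\label{t:formula}
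  Under Assumption~\ref{a:data}, for any sequence of digraphs, every
  agent $i$, and every $k\geq1$,
  \begin{align}\label{eq:formula}
    \Vc_k^i=\bigcap_{j\,:\;i\in F_k(j)}\Oc_j.
  \end{align}
  Moreover, $\flag_k^i=1$ if and only if $\Vc_k^i=\Vc_{k-1}^i$, and in
  that case $C_k^i=C_{k-1}^i$.
\end{theorem}
\begin{IEEEproof}
  Suppose that every $C_{k-1}^p$ is a basis matrix of an $L$-invariant
  subspace, as is true for $k=1$. Intersections of $L$-invariant
  subspaces are $L$-invariant, so Lemma~\ref{l:ssd} applies to
  $Q=D_k^i$. Hence $D_k^iE_k^i$ is a basis matrix of the $L$-invariant
  subspace
  \begin{align}\label{eq:step}
    \Oc_i\cap\bigcap_{p\in\Nc_k(i)}\Vc_{k-1}^p.
  \end{align}
  This subspace lies in $\Vc_{k-1}^i$, so the test in Step~\ref{al:if}
  fails exactly when it equals $\Vc_{k-1}^i$. In either branch,
  $C_k^i$ is therefore a basis matrix of~\eqref{eq:step}. This
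  completes the induction and proves the claim about the flags.

  Now~\eqref{eq:step} gives $\Vc_1^i=\Oc_i$, which
  is~\eqref{eq:formula} for $k=1$. If~\eqref{eq:formula} holds at time
  $k-1$, then~\eqref{eq:step} intersects $\Oc_i$ with those $\Oc_j$
  for which $F_{k-1}(j)$ meets $\Nc_k(i)$. Since $j=i$ is among them,
  \eqref{eq:flood} yields~\eqref{eq:formula} at time $k$.
\end{IEEEproof}

\begin{remark}[One Call to SSD per Agent Suffices]
  For $k\geq2$, we have
  $\range(D_k^i)\subseteq\Vc_{k-1}^i\subseteq\Oc_i$, so
  Step~\ref{al:ssd} removes nothing. The agents obtain the same
  subspaces and flags if they take $E_k^i=I$ and never consult their
  data after the first iteration. We make no such claim for finite
  precision or for the approximated variant of P-SSD in~\cite{PSSD}.
  \hfill$\square$
\end{remark}

\section{Equivalence of P-SSD and SSD}

By~\eqref{eq:global}, Lemma~\ref{l:ssd}, and~\eqref{eq:formula}, an
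agent holds the SSD subspace once it has been reached from every node:
\begin{align}\label{eq:done}
  i\in F_k(j)\text{ for all }j
  \ \Longrightarrow\ \Vc_k^i=\Oc_0=\range(\cssd).
\end{align}
For constant digraphs, this gives Theorems~5.2 and~5.3 of~\cite{PSSD}.

\begin{theorem}[Recovery at a Globally Reachable Node]\label{t:reach}
  Under Assumption~\ref{a:data}, suppose that the digraph is constant
  and node $i$ is globally reachable. With $l=\max_j\dist(j,i)$, we
  have $\range(C_k^i)=\range(\cssd)$ whenever $k\geq l+1$.
\end{theorem}
\begin{IEEEproof}
  Every $j$ satisfies $\dist(j,i)\leq k-1$, so~\eqref{eq:done}
  applies.
\end{IEEEproof}

\begin{theorem}[Consensus and Termination]\label{t:strong}
  Under Assumption~\ref{a:data}, suppose that the digraph is constant
  and strongly connected, with diameter $d$. Then every agent $i$
  satisfies
  \begin{enumerate}
  \item $\range(C_k^i)=\range(\cssd)$ and
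    $\range(A_0C_k^i)=\range(B_0C_k^i)$ for $k\geq d+1$;
  \item $\flag_k^i=1$ and $C_k^i=C_{d+1}^i$ for $k\geq d+2$.
  \end{enumerate}
\end{theorem}
\begin{IEEEproof}
  Theorem~\ref{t:reach} gives $\Vc_k^i=\range(\cssd)=\Oc_0$ for
  $k\geq d+1$. Also $A_0\Oc_0=B_0L\Oc_0\subseteq B_0\Oc_0$, with
  equality because both ends have dimension $\dim\Oc_0$. This
  proves~(a). Since $\Vc_k^i$ is constant for $k\geq d+1$, the last
  statement of Theorem~\ref{t:formula} gives~(b).
\end{IEEEproof}

\section{Packet Drops and Time-Varying Networks}

A lost message amounts to a missing edge of $G_k$, a situation that
Theorem~\ref{t:formula} already covers. We thus obtain Theorem~6.1
of~\cite{PSSD}, together with an explicit time bound.

\begin{theorem}[Consensus over Time-Varying Digraphs]\label{t:varying}
  Under Assumption~\ref{a:data}, suppose that $\{G_k\}$ is repeatedly
  jointly strongly connected with parameters $\tau,h$, and let
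  $k^*=\tau+Mh-1$. Then $C_k^i=C_{k^*}^i$ and
  $\range(C_k^i)=\range(\cssd)$ for every agent $i$ and all
  $k\geq k^*$.
\end{theorem}
\begin{IEEEproof}
  Each edge of a composition is a walk in the union of the composed
  digraphs, so the union over each window is strongly connected. Fix
  $j$ and a window starting at time $t\geq2$. Unless $F_{t-1}(j)$
  contains every node, some edge leaves this set during the window,
  and a new node is reached from $j$. The windows $m=1,\dots,M-1$
  start after time $1$ and end by time $k^*$. Hence
  $F_k(j)=\until{M}$ for $k\geq k^*$. The result follows
  from~\eqref{eq:done} and the last statement of
  Theorem~\ref{t:formula}.
\end{IEEEproof}

This completes the proof of the equivalence of P-SSD and SSD.

\begin{remark}[From the SSD Subspace to Koopman Invariance]
  Passing from the data to the whole state space requires a sampling
  condition, for which~\cite{PSSD} refers to~\cite[Theorem~5.8]{SSD}.
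  A deterministic version follows from~\eqref{eq:key}. Suppose that
  the row space of $[A_0,B_0]$ contains $[D(x),D(T(x))]$ for all
  $x\in\Mc$. If $D$ and $T$ are continuous, this holds for every long
  enough initial segment of a dense sequence of samples, because the
  row spaces stabilize and are closed.

  Since $A_0\Oc_0=B_0\Oc_0$, there is a matrix $K$ with
  $B_0\cssd=A_0\cssd K$. By the row space condition,
  $D(T(x))\cssd=D(x)\cssd K$ on all of $\Mc$, so the entries of
  $D(\cdot)\cssd$ span a Koopman-invariant subspace. Conversely, let
  $\Vc\subseteq\mathbb{C}^{N_d}$ be a subspace with $D(\cdot)\Vc$
  Koopman invariant. Then $B_0\Vc\subseteq A_0\Vc$, with equality by
  dimension. As~\eqref{eq:key} also holds for complex vectors,
  $L\Vc\subseteq\Vc$ and $R_0\Vc=\{0\}$, so $\Vc$ lies in the complex
  span of $\Oc_0$. Thus $D(\cdot)\cssd$ spans the maximal
  Koopman-invariant subspace in the span of $D$.
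  \hfill$\square$
\end{remark}

\section{Tightness of the Iteration Bounds}

The bound $d+1$ is attained in a simulation on a ring
in~\cite[Example~7.2]{PSSD}. Formula~\eqref{eq:formula} gives an exact
example on every constant digraph.

\begin{example}[A Single Informative Agent]
  Let $T(x)=x^2$ and $D(x)=x$ on $\real$. Give all agents the
  signature row $[1,1]$, and give one agent $j$ the additional row
  $[2,4]$. Then $L=1$, $\Oc_0=\Oc_j=\{0\}$, and $\Oc_i=\real$ for the
  other agents. By~\eqref{eq:formula}, agent $i$ holds the SSD
  subspace if and only if $k\geq\dist(j,i)+1$. As $j$ is arbitrary,
  neither global reachability nor the bound $l+1$ can be relaxed in
  Theorem~\ref{t:reach}. In Theorem~\ref{t:strong}, choose $j$ with
  some node at distance $d$ from it. Consensus first occurs at
  iteration $d+1$. For $1\leq k\leq d+1$, a node at distance $k-1$
  from $j$ has flag $0$ at iteration $k$, so the flags are first all
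  equal to $1$ at iteration $d+2$.
  \hfill$\square$
\end{example}

\section{Conclusions}

We have shown that, with full-rank signature snapshots and exact
arithmetic, P-SSD computes one unobservable subspace per agent and
then intersects these subspaces by flooding. Its equivalence with SSD,
its iteration bounds, and its tolerance of packet drops follow from
this description under the respective connectivity assumptions. The
argument rests on the exact identity~\eqref{eq:key}. Whether a
quantitative version of that identity can give comparable guarantees
for noisy data is left for future work.

\end{document}
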